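\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\SG}{\mathsf{SubGauss}}
\newcommand{\SGa}{\mathsf{SubGamma}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}

\title[Sharp Guarantees For Best of $n$ Alignment]{Sharp Reward Improvement Guarantees For Best of $n$ Alignment\\ Under Sub-Gaussian and Sub-Gamma Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The best of $n$ policy draws $n$ responses from a reference policy and keeps the one with the highest reward. For a sub-Gaussian reward with variance factor one, a transportation inequality bounds its improvement by $\sqrt{2(\log n-(n-1)/n)}$. We ask which reward makes the improvement largest. Equivalently, we ask for the largest expected maximum of $n$ i.i.d.\ centered sub-Gaussian variables. We solve this problem exactly for every $n$, and also for sub-gamma tails of every scale. The sharp constant is obtained by applying the transportation inequality to a mixture of the best of $n$ and reference policies, and optimizing the mixing weight. The extremal law is unique and bounded. Below an explicit critical scale, it is the law for which this mixture is exactly a $\KL$-optimal policy. In the sub-Gaussian case, half the square of the constant is $\log n-1-(e-1)/n+o(1/n)$. We show that the term $-1$ persists for independent candidates with different laws. Finally, we show that a fixed reward can approach the constant only on a set of $n$ of logarithmic density zero, and that among fixed rewards the Gaussian has the best eventual growth, including the constant term.
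\end{abstract}

\maketitle

\section{Introduction}

A language model can be aligned with a reward during training, by reinforcement learning (RL) with a $\KL$ penalty, or during inference, by returning the best of $n$ samples. In the experiments of \citet{gao2023}, both methods improve the proxy reward roughly in proportion to the square root of the $\KL$ divergence from the reference policy. For best of $n$ this divergence is at most
\[
\kappa_n=\log n-\frac{n-1}{n}
\]
\citep{beirami2024}. \citet{mroueh2024} explained the square root by a transportation inequality. He deduced that best of $n$ improves a sub-Gaussian reward by at most $\sqrt{2\sigma^2\kappa_n}$, and a sub-gamma reward by at most $\sqrt{2\sigma^2\kappa_n}+c\kappa_n$. He also remarked that this sharpens the textbook bound $\sqrt{2\sigma^2\log n}$ on an expected maximum \citep[Section 2.5]{blm2013}.

That remark suggests a basic question. \emph{What is the true constant in the maximal inequality for i.i.d.\ sub-Gaussian or sub-gamma samples, and which reward attains it?} The analogous question for RL is easy, since a Gaussian reward gives equality in the sub-Gaussian bound at every budget. For best of $n$, the Gaussian reaches only $\log n-\frac12\log\log n+O(1)$ in place of $\kappa_n$. It therefore does not even tell us whether the bound is right up to an additive constant.

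The closest exact result concerns a constraint on the variance alone. There \citet{gumbel1954} and \citet{hartley1954} found the constant $\sigma(n-1)/\sqrt{2n-1}$; see \citet{arnold1985} for constraints on other moments. A tail condition is of a different nature, because it imposes one constraint for each value of the argument of the moment generating function. \citet{zhang2026cx} recently found the sharp convex order comparison of the sub-Gaussian class with a dilated Gaussian, but for maxima the dilation costs a constant factor. In alignment, \citet{paes2026} computed the optimal RL improvement of a given reward, and \citet{zhang2026tail} bounded the growth of best of $n$ under sub-Weibull tails. \citet{gui2024} and \citet{khalaf2025} showed that best of $n$, with fixed and Poisson sample sizes respectively, is close to $\KL$-optimal for a uniform reward. To our knowledge, the best upper bound available for our question is the smaller of the bounds of Mroueh and of Gumbel, Hartley and David. Our contributions are the following:
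\begin{enumerate}
\item In Theorem \ref{thm:main} of Section \ref{sec:exact} we find the sharp constant and the unique extremal law, for every $n$ and every sub-gamma scale $c\ge0$. Below a critical scale the constant is strictly smaller than both known bounds. From that scale on, it equals the variance bound.
\item In Proposition \ref{pro:asym} we show that in the sub-Gaussian case $\kappa_n$ can be lowered by $(e+o(1))/n$ and no more. The $\log\log n$ gap left by the Gaussian is thus closed by a different reward.
\item In Section \ref{sec:ind} we allow the candidates to come from different models. Independence alone is enough to replace $\log n$ by $\log n-1+o(1)$.
\item In Section \ref{sec:fixed} we fix the reward and let $n$ grow. An inequality of Carleman type determines the best scaling law that one reward can sustain.
\end{enumerate}

\section{The Extremal Problem}\label{sec:problem}

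\subsection{Policies and Tail Classes}
Let $\rho_{\mathcal X}$ be a distribution of prompts, $\pref(\cdot|x)$ a reference policy and $r(x,y)$ a reward. For $\beta>0$, the RL objective $\E_\pi r-\beta^{-1}\KL(\pi\|\pref)$ is maximized by
\[
\pi_{\beta,r}(dy|x)\propto e^{\beta r(x,y)}\pref(dy|x).
\]
We write $\pi^{(n)}$ for the best of $n$ policy. Fix a prompt, and let $R$ be the reward of one reference sample. However ties are broken, the improvement of $\pi^{(n)}$ at this prompt is
\[
\G_n(R)=\E\max_{i\le n}R_i-\E R,
\]
where the $R_i$ are independent copies of $R$.

Let $\psi_R(\lambda)=\log\E e^{\lambda(R-\E R)}$. For $c\ge0$, with the convention $1/0=\infty$, put
\[
\psi_c(\lambda)=\frac{\lambda^2}{2(1-c\lambda)},\qquad -\infty<\lambda<1/c.
\]
We write $R\in\SGa(\sigma^2,c)$ if $\psi_R(\pm\lambda)\le\sigma^2\psi_c(\lambda)$ for $0\le\lambda<1/c$, and $\SG(\sigma^2)=\SGa(\sigma^2,0)$. Such a variable has variance at most $\sigma^2$, and $R/\sigma\in\SGa(1,c/\sigma)$. It is therefore enough to compute
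\[
\M_n(c)=\sup\{\G_n(R):R\in\SGa(1,c)\}.
\]

We will use an elementary calculation several times. For $t>0$,
\begin{equation}\label{eq:phi}
\Phi_c(t):=\min_{0<\lambda<1/c}\frac{t+\psi_c(\lambda)}{\lambda}=\sqrt{2t}+ct,
\end{equation}
and the minimizer $\beta=\beta_c(t)$ satisfies
\begin{equation}\label{eq:beta}
\beta=\frac{\sqrt{2t}}{1+c\sqrt{2t}}=\frac1{\Phi_c'(t)},\qquad
\psi_c(\beta)=\frac{t}{1+c\sqrt{2t}},\qquad \psi_c'(\beta)=\Phi_c(t).
\end{equation}

\subsection{Lazy Best of $n$: A Family of Transportation Inequalities}
For $\theta\in(0,1]$, the \emph{lazy best of $n$ policy} is $(1-\theta)\pref+\theta\pi^{(n)}$. Its improvement is linear in $\theta$, while the transportation bound on it is not. Each $\theta$ thus gives a different bound on $\G_n$.

Let $n\ge2$, let $U$ be uniform on $(0,1)$, and define
\[
w=nU^{n-1},\qquad W_\theta=1-\theta+\theta w,\qquad
K_n(\theta)=\E[W_\theta\log W_\theta],\qquad \bar K_n(\theta)=-\E\log W_\theta .
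\]
When the reward has a continuous law, $K_n$ and $\bar K_n$ are the two $\KL$ divergences between the lazy policy and the reference. Direct integration gives $K_n(1)=\kappa_n$ and $\bar K_n(1)=n-1-\log n$.

\begin{lemma}[Lazy Transportation Inequality]\label{lem:lazy}
For $R\in\SGa(1,c)$ and $\theta\in(0,1]$,
\[
\G_n(R)\le B(\theta):=\frac{\sqrt{2K_n(\theta)}+cK_n(\theta)}{\theta}.
\]
If equality holds, then $R-\E R$ has the law of $(\log W_\theta+\bar K_n(\theta))/\beta$, where $\beta=\beta_c(K_n(\theta))$.
\end{lemma}
\begin{proof}
Let $Q$ be the quantile function of $R-\E R$. Then $\G_n(R)=\E[wQ(U)]$, so $\theta\G_n(R)=\E[W_\theta Q(U)]$. Identify probability measures on $(0,1)$ with their densities. The Gibbs variational identity reads
\[
\beta\,\E[W_\theta Q(U)]=K_n(\theta)+\psi_R(\beta)-\KL\big(W_\theta\,\big\|\,e^{\beta Q(U)-\psi_R(\beta)}\big).
\]
The bound follows from $\psi_R(\beta)\le\psi_c(\beta)$ and \eqref{eq:phi}. Equality forces $\beta Q(U)-\log W_\theta$ to be constant, and $\E Q(U)=0$ identifies the constant.
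\end{proof}

The choice $\theta=1$ is the bound of \citet{mroueh2024}. The limit $\theta\to0$ is the bound of Gumbel, Hartley and David. The two known results are therefore the endpoints of this family.

\section{Exact Reward Improvement Under Tail Constraints}\label{sec:exact}

\subsection{The Sharp Constant and the Extremal Reward}
Our main result says that the best member of the family is attained. Define the critical scale
\[
c_n^*=\frac{2(n-2)\sqrt{2n-1}}{3(3n-2)}.
\]

\begin{theorem}[Sharp Maximal Inequality]\label{thm:main}
For every $n\ge2$ and $c\ge0$,
\[
\M_n(c)=\inf_{0<\theta\le1}\frac{\sqrt{2K_n(\theta)}+cK_n(\theta)}{\theta}<\sqrt{2\kappa_n}+c\kappa_n .
\]
Exactly one centered law attains $\M_n(c)$. It is the law of the following variable $R^*$.
\begin{enumerate}
\item If $c<c_n^*$, the equation
\begin{equation}\label{eq:stat}
\bar K_n(\theta)=\frac{K_n(\theta)}{1+c\sqrt{2K_n(\theta)}}
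\end{equation}
has a unique solution $\theta^*\in(0,1)$, and $\M_n(c)=B(\theta^*)<(n-1)/\sqrt{2n-1}$. With $\beta^*=\beta_c(K_n(\theta^*))$,
\[
R^*=\frac{\log\big(1-\theta^*+\theta^*nU^{n-1}\big)+\bar K_n(\theta^*)}{\beta^*}.
\]
\item If $c\ge c_n^*$, then $\M_n(c)=(n-1)/\sqrt{2n-1}$ and $R^*=\frac{\sqrt{2n-1}}{n-1}\,(nU^{n-1}-1)$.
\end{enumerate}
\end{theorem}

Sub-Gaussian rewards fall in the first case for all $n\ge3$. Equation \eqref{eq:stat} then says that the forward and reverse $\KL$ divergences of the lazy policy are equal. For $n=2$ the extremal law is uniform. Table \ref{tab:values} gives some values, rounded to three decimals; they play no part in the proofs.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$n$ & 2 & 3 & 4 & 10 & 100\\
\hline
Gaussian reward & 0.564 & 0.846 & 1.029 & 1.539 & 2.508\\
\hline
Sharp constant $\M_n(0)$ & 0.577 & 0.877 & 1.075 & 1.636 & 2.682\\
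\hline
Transportation bound $\sqrt{2\kappa_n}$ & 0.622 & 0.929 & 1.128 & 1.675 & 2.689\\
\hline
Variance bound $(n-1)/\sqrt{2n-1}$ & 0.577 & 0.894 & 1.134 & 2.065 & 7.018\\
\hline
Textbook bound $\sqrt{2\log n}$ & 1.177 & 1.482 & 1.665 & 2.146 & 3.035\\
\hline
\end{tabular}
\caption{Best of $n$ improvement for rewards in $\SG(1)$.}
\label{tab:values}
\end{table}

\noindent\textbf{Feasibility: A Reduction to Counting Zeros.}
Lemma \ref{lem:lazy} uses the tail condition at a single value of $\lambda$. The difficulty in Theorem \ref{thm:main} is to show that $R^*$ satisfies it at all the others. We do so with the next lemma, whose proof rests on the classical variation diminishing property of the Laplace transform \citep{karlin1968}.

\begin{lemma}[Tangency Implies Domination]\label{lem:zeros}
Let $R$ be centered, with a log-convex density on a bounded interval $(a,b)$. If $c>0$, assume that $a\ge-1/(2c)$. Suppose that on $(-\infty,1/c)$ the function $\psi_c-\psi_R$ has two zeros of multiplicity at least two, or one zero of multiplicity at least four. Then $R\in\SGa(1,c)$.
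\end{lemma}

Equation \eqref{eq:stat} provides double zeros at $0$ and $\beta^*$. Double tangency is also how the optimal variance factor arises for Bernoulli laws \citep{kearns1998,berend2013} and for Beta laws \citep{marchal2017}. In the Bernoulli case, the dual minimization of a $\KL$ divergence over a squared displacement appears in \citet{ordentlich2005}. Those works start from a given law, whereas here the law is the unknown.

For $c>0$ we must also verify the condition on the left endpoint. This is the purpose of the following inequality.

\begin{lemma}\label{lem:cumulant}
Let $Y$ have a density $f$ on a bounded interval $(0,T)$ such that $yf(y)$ is nondecreasing. Let $\Lambda(s)=\log\E e^{sY}$. Then $\Lambda'(0)\Lambda'(1)\le\Lambda(1)^2$.
\end{lemma}

Both lemmas and Theorem \ref{thm:main} are proved in Appendix \ref{app:main}.

\medskip
\noindent\textbf{Best of $n$ and RL at the Extremal Reward.}
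In terms of policies, the theorem reads as follows.

\begin{corollary}[Sharp Expected Reward Improvement]\label{cor:policy}
Suppose that for $\rho_{\mathcal X}$-almost every prompt, the reward under $\pref(\cdot|x)$ is in $\SGa(\sigma^2,c)$. Then
\[
\E_{\pi^{(n)}}r-\E_{\pref}r\le\sigma\,\M_n(c/\sigma).
\]
Let $R^*$ be the extremal variable for the scale $c/\sigma$. Equality holds if and only if, for almost every prompt, the centered reward has the law of $\sigma R^*$. If equality holds and $c/\sigma<c_n^*$, then
\[
(1-\theta^*)\,\pref+\theta^*\pi^{(n)}=\pi_{\beta^*/\sigma,\,r}.
\]
\end{corollary}

For the reward most favorable to best of $n$, a coin toss between one sample and $n$ samples thus reproduces an optimal RL policy exactly.

\subsection{The Sub-Gaussian Constant for Large $n$}
It is convenient to measure an improvement $g$ by $g^2/2$. This is the $\KL$ budget, in nats, at which the sub-Gaussian transportation bound equals $g$.

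\begin{proposition}\label{pro:asym}
As $n\to\infty$,
\[
\frac12\M_n(0)^2=\kappa_n-\frac en+O\Big(\frac{\log^2n}{n^2}\Big)=\log n-1-\frac{e-1}{n}+O\Big(\frac{\log^2n}{n^2}\Big).
\]
\end{proposition}

\begin{remark}
Finite response spaces approach the same constants. The variable $\E[R^*\mid\lfloor kU\rfloor]$ takes $k$ values and lies in the same tail class by Jensen's inequality. It converges uniformly to $R^*$ as $k\to\infty$.
\end{remark}

\section{Transfer From One Reference Policy to Several}\label{sec:ind}

Candidates may be drawn from different models, or with different decoding rules. The law of the winner's quantile is then no longer universal, and Lemma \ref{lem:lazy} does not apply. Nevertheless the saving of one nat survives. Define
\[
\tau_1=0,\qquad \tau_{n+1}=\tau_n+e^{-1-\tau_n}.
\]

\begin{theorem}[Independent Candidates]\label{thm:ind}
Let $R_1,\dots,R_n\in\SGa(1,c)$ be centered and independent, with possibly different laws. Then
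\[
\E\max_{i\le n}R_i\le\sqrt{2\tau_n}+c\tau_n,\qquad\text{and}\qquad \tau_n\le\log(n+2+\log n)-1 .
\]
\end{theorem}

Combine this with Proposition \ref{pro:asym}. Over independent centered variables in $\SG(1)$, the supremum of $\frac12(\E\max_iR_i)^2$ is $\log n-1+O((\log n)/n)$.

\begin{remark}
Independence is needed. By the Kearns--Saul inequality \citep{kearns1998,berend2013}, a Bernoulli variable with mean $1/n$, $n\ge3$, is in $\SG(s^2)$ for $s^2=(n-2)/(2n\log(n-1))$. Let $I$ be uniform on $\{1,\dots,n\}$ and $R_i=(\mathbf 1_{I=i}-1/n)/s$. Then
\[
\frac12\big(\max_iR_i\big)^2=\frac{(n-1)^2}{n(n-2)}\log(n-1)>\log(n-1).
\]
In the limit, independence is therefore worth exactly one nat.
\end{remark}

\section{Scaling Laws for a Fixed Reward}\label{sec:fixed}

The extremal law of Theorem \ref{thm:main} depends on $n$, while an empirical scaling law follows one reward as $n$ grows. The next inequality couples all the values of $n$. It is an analogue of Carleman's inequality for expected maxima, and its proof borrows the weighting idea of \citet{polya1926}. Let $H_n=\sum_{k\le n}1/k$.

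\begin{lemma}\label{lem:carleman}
For every integrable $R$ and every $\lambda\in\mathbb R$,
\[
\sum_{n\ge1}\frac1n\exp\big(\lambda\G_n(R)-H_n\big)\le e^{\psi_R(\lambda)}.
\]
\end{lemma}

Write $\D_n(R)=\frac12\G_n(R)^2$, and let $\gamma$ be Euler's constant. For a standard Gaussian $Z$, the classical expansion of the expected maximum \citep[Section 28.6]{cramer1946} is
\begin{equation}\label{eq:gauss}
\D_n(Z)=\log n-\tfrac12\log(4\pi\log n)+\gamma+o(1).
\end{equation}

\begin{theorem}[Scaling Laws for a Fixed Reward]\label{thm:fixed}
\leavevmode
\begin{enumerate}
\item Every $R\in\SG(1)$ satisfies
\begin{equation}\label{eq:sum}
\sum_{n\le N}\frac{e^{\D_n(R)}}{n^2}\le(e^\gamma+o(1))\sqrt{\frac{\log N}{\pi}}\qquad(N\to\infty),
\end{equation}
with equality for the Gaussian. Consequently
\[
\liminf_{n\to\infty}\big(\D_n(R)-\D_n(Z)\big)\le0,
\]
and for each $C$ the set $\{n:\D_n(R)\ge\log n-C\}$ has logarithmic density zero.
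\item There is a symmetric $R\in\SG(1)$ with $\limsup_{n\to\infty}(\D_n(R)-\kappa_n)=0$.
\end{enumerate}
\end{theorem}

This separates the two alignment methods. For RL, a single reward follows the curve $\sqrt{2\KL}$ at every budget. For best of $n$, a single reward can come back to the curve $\sqrt{2\kappa_n}$ infinitely often. However, it must also fall at least $\frac12\log\log n-O(1)$ nats below that curve infinitely often.

\section{Conclusion}
We determined the largest improvement that best of $n$ can achieve under sub-Gaussian or sub-gamma tails. The transportation inequality is never sharp for best of $n$ itself, but it becomes sharp once it is optimized over lazy versions of the policy. The extremal reward is bounded, and below a critical scale it makes lazy best of $n$ coincide with an optimal RL policy. The one nat saved over the textbook maximal inequality comes from independence alone. When the reward is fixed and $n$ grows, the Gaussian gives the best rate that can be sustained.

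\appendix

\section{Limitations}
Our results concern the expectation of the reward used for selection, and do not address its mismatch with a golden reward. For $c<c_n^*$ the constant is given through the scalar equation \eqref{eq:stat}, not in closed form. For independent sub-Gaussian candidates with different laws, we determine the constant only to within $O((\log n)/n)$ nats.

\section{Proofs for the Sharp Constant}\label{app:main}

\subsection{Tail Conditions and Sign Changes}

\begin{proof}[Proof of Lemma \ref{lem:zeros}]
We first realize $\psi_c$ as the logarithmic moment generating function of a variable $Z_c$. For $c=0$, take a standard Gaussian. For $c>0$, take
\[
Z_c=-\frac1{2c}+c\sum_{i=1}^NE_i,
\]
where $N$ is Poisson with mean $\mu=1/(2c^2)$ and the $E_i$ are standard exponentials, all independent. Then for $\lambda<1/c$,
\[
\log\E e^{\lambda Z_c}=-\frac\lambda{2c}+\mu\frac{c\lambda}{1-c\lambda}=\psi_c(\lambda).
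\]
The sum $\sum_{i\le N}E_i$ has an atom at $0$. On $(0,\infty)$ it has the density
\[
\mu e^{-\mu-x}\sum_{k\ge0}\frac{(\mu x)^k}{k!\,(k+1)!}
=\mu e^{-\mu-x}\prod_{k\ge1}\Big(1+\frac{4\mu x}{j_k^2}\Big),
\]
where the $j_k$ are the positive zeros of the Bessel function $J_1$ \citep[Section 15.41]{watson1944}. This density is log-concave. So for every $c\ge0$, the law of $Z_c$ has a positive log-concave density $g$ on $(a,\infty)$.

Let $f$ be the density of $R$. Since $\log g-\log f$ is concave on $(a,b)$, the set where it is positive is an interval $(x_1,x_2)$. If this set is empty, put $x_1=x_2=a$. Let
\[
P(x)=(x-a)(x-x_1)(x-x_2)(x-b),\qquad \nu=\mathrm{Law}(Z_c)-\mathrm{Law}(R).
\]
Both $P$ and $\nu$ are nonpositive on $(a,x_1)\cup(x_2,b)$ and nonnegative elsewhere. Hence $P\,d\nu$ is a nonnegative measure, and it charges $(b,\infty)$. The function $L(\lambda)=\int e^{\lambda x}d\nu(x)=e^{\psi_c(\lambda)}-e^{\psi_R(\lambda)}$ therefore satisfies
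\[
P\Big(\frac d{d\lambda}\Big)L(\lambda)=\int e^{\lambda x}P(x)\,d\nu(x)>0,\qquad\lambda<1/c.
\]
By Rolle's theorem, each operator $\frac d{d\lambda}-x=e^{\lambda x}\frac d{d\lambda}e^{-\lambda x}$ lowers the number of zeros, counted with multiplicity, by at most one. So $L$ has at most four zeros.

The functions $L$ and $\psi_c-\psi_R$ have the same zeros, with the same multiplicities. The zeros in the hypothesis are thus the only ones, and their multiplicities are even. It follows that $\psi_c-\psi_R$ does not change sign. It is positive as $\lambda\uparrow1/c$, because $\psi_R(\lambda)\le b\lambda$ for $\lambda>0$. Hence $\psi_R\le\psi_c$ on $(-\infty,1/c)$. Since $\psi_c(-\lambda)\le\psi_c(\lambda)$ for $0\le\lambda<1/c$, both tail conditions hold.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cumulant}]
It suffices to show that $h=(\Lambda')^{-1/2}$ is convex on $[0,1]$. Indeed, we then have
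\[
\Lambda(1)=\int_0^1\frac{ds}{h(s)^2}\ge\int_0^1\frac{ds}{((1-s)h(0)+sh(1))^2}=\frac1{h(0)h(1)}=\sqrt{\Lambda'(0)\Lambda'(1)}.
\]
The sign of $h''$ is that of $3(\Lambda'')^2-2\Lambda'\Lambda'''$.

Fix $s\in[0,1]$, and let $m_k$ be the $k$th moment of the density $f_s(y)=e^{sy-\Lambda(s)}f(y)$. Let $V$ have the density $q(y)=yf_s(y)/m_1$, which is nondecreasing on $(0,T)$. Write $\E V=\mu$ and $\operatorname{Var}V=\mu^2d^2/3$, with $d>0$. Then $m_2=m_1\mu$, $m_3=m_1\mu^2(1+d^2/3)$ and $\E[1/V]=1/m_1$. At the point $s$ we obtain
\begin{equation}\label{eq:schwarz}
3(\Lambda'')^2-2\Lambda'\Lambda'''=3m_2^2-2m_1m_3-m_1^4=m_1^2\Big(\mu^2\big(1-\tfrac23d^2\big)-m_1^2\Big).
\end{equation}
We bound $\E[1/V]$ from below by comparison with a uniform law, using a crossing argument as in \citet{karlin1963}.

The variable $T-V$ has a nonincreasing density. By Khinchine's representation it has the law of $US$, where $S\in(0,T]$ is independent of $U$. Thus $\E S=2(T-\mu)$ and $\mu^2d^2=\E S^2-3(T-\mu)^2$. We cannot have $S=T$ almost surely, since $V$ would then be uniform on $(0,T)$ and $\E[1/V]$ would be infinite. Hence $(\E S)^2\le\E S^2<T\,\E S$, which gives
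\[
(T-\mu)^2\le\mu^2d^2<(T-\mu)(3\mu-T)\le\mu^2 .
\]
In particular $d<1$ and $T\le\mu(1+d)$.

Let $\tilde V$ be uniform on $[\mu(1-d),\mu(1+d)]$, with density $\tilde q$. It has the same mean and variance as $V$. Put $y_1=\mu(1-d)>0$ and $y_3=T$. The difference $\tilde q-q$ is nonpositive before $y_1$, nonincreasing on $(y_1,y_3)$ and nonnegative after $y_3$. So there is $y_2\in[y_1,y_3]$ such that $(\tilde q-q)(y)\prod_i(y-y_i)\ge0$ almost everywhere. Now $y^{-1}\prod_i(y-y_i)$ is a quadratic polynomial minus $y_1y_2y_3/y$, and quadratics integrate to zero against $\tilde q-q$. We conclude that $\E[1/V]\ge\E[1/\tilde V]$. With $z=d^2/3$, this gives
\[
\frac\mu{m_1}\ge\frac1{2d}\log\frac{1+d}{1-d}=\sum_{k\ge0}\frac{3^kz^k}{2k+1}\ge\sum_{k\ge0}\binom{2k}k\frac{z^k}{2^k}=\frac1{\sqrt{1-2z}}.
\]
The series are compared term by term. Both start at $1$, and the ratios of consecutive coefficients satisfy $3(2k+1)/(2k+3)\ge(2k+1)/(k+1)$. Therefore \eqref{eq:schwarz} is nonnegative.
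\end{proof}

\subsection{The Extremal Reward}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We drop the index $n$ from $K_n$ and $\bar K_n$. From $\E w^k=n^k/(k(n-1)+1)$ we get
\[
v:=\E(w-1)^2=\frac{(n-1)^2}{2n-1},\qquad \E(w-1)^3=3c_n^*\,v^{3/2}.
\]

\noindent\underline{The function $B$.}
Since $w$ is bounded, we may expand $(1+x)\log(1+x)$ to get $K(\theta)=\frac12v\theta^2-\frac12c_n^*v^{3/2}\theta^3+O(\theta^4)$. Hence
\begin{equation}\label{eq:B0}
B(\theta)=\sqrt v+\tfrac12v\,(c-c_n^*)\,\theta+O(\theta^2)\qquad(\theta\to0).
\end{equation}
For $\theta\in(0,1)$ we have $\theta K'(\theta)=\E[(W_\theta-1)\log W_\theta]=K+\bar K$. With $\beta=\beta_c(K)$, equations \eqref{eq:phi} and \eqref{eq:beta} give
\begin{equation}\label{eq:Bprime}
\theta^2B'(\theta)=\frac{K+\bar K}\beta-\frac{K+\psi_c(\beta)}\beta=\frac1\beta\Big(\bar K-\frac K{1+c\sqrt{2K}}\Big).
\end{equation}
The solutions of \eqref{eq:stat} are thus the stationary points of $B$. Since $|\log W_\theta|\le|\log w|$, both $K$ and $\bar K$ are continuous at $1$. Moreover $\bar K(1)-K(1)=n-1/n-2\log n>0$. So $B'>0$ near $1$, and $\inf B<B(1)=\sqrt{2\kappa_n}+c\kappa_n$.

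\smallskip
\noindent\underline{For $c<c_n^*$.}
By \eqref{eq:B0}, $\inf B<\sqrt v=B(0+)$. The infimum is therefore attained in $(0,1)$, and \eqref{eq:stat} has a solution. Let $\theta$ be any solution, so that $\bar K=\psi_c(\beta)$, and put
\[
R^*=(\log W_\theta+\bar K)/\beta .
\]
This variable is centered. Since $\E W_\theta=1$,
\[
\psi_{R^*}(\beta)=\bar K=\psi_c(\beta),\qquad
\psi_{R^*}'(\beta)=\E[W_\theta R^*]=\frac{K+\bar K}\beta=\Phi_c(K)=\psi_c'(\beta).
\]
Thus $\psi_c-\psi_{R^*}$ has zeros of multiplicity at least two at $0$ and at $\beta$. As $R^*$ is an increasing function of $U$, we also have $\G_n(R^*)=\E[W_\theta R^*]/\theta=B(\theta)$.

We now check the other hypotheses of Lemma \ref{lem:zeros}. Let $\ell=-\log(1-\theta)$ and
\[
Y=\log W_\theta+\ell=\log\Big(1+\frac{\theta n}{1-\theta}U^{n-1}\Big).
\]
The variable $Y$ lives on a bounded interval $(0,T)$, with density
\[
f(y)\propto e^y(e^y-1)^{-(n-2)/(n-1)}.
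\]
Since $\log(e^y-1)$ is concave, $f$ is log-convex. So is the density of $R^*=(Y-\ell+\bar K)/\beta$, whose left endpoint is $a=-(\ell-\bar K)/\beta$. For $c=0$ there is nothing more to check.

Let $c>0$. The function
\[
yf(y)\propto\frac y{1-e^{-y}}\,(e^y-1)^{1/(n-1)}
\]
is increasing, so Lemma \ref{lem:cumulant} applies to $Y$. Here $\Lambda(1)=\ell$, $\Lambda'(0)=\ell-\bar K$ and $\Lambda'(1)=\ell+K$. We obtain $(\ell-\bar K)(\ell+K)\le\ell^2$, which rearranges to
\[
(\ell-\bar K)(K-\bar K)\le\bar K^2.
\]
By \eqref{eq:stat}, $K-\bar K=c\sqrt{2K}\,\bar K$. Therefore
\[
\ell-\bar K\le\frac{\bar K}{c\sqrt{2K}}=\frac{\sqrt{2K}}{2c\,(1+c\sqrt{2K})}=\frac\beta{2c},
\]
that is, $a\ge-1/(2c)$.

Lemma \ref{lem:zeros} now gives $R^*\in\SGa(1,c)$. Together with Lemma \ref{lem:lazy},
\[
B(\theta)=\G_n(R^*)\le\M_n(c)\le\inf B\le B(\theta).
\]
All these quantities are equal. By the equality case of Lemma \ref{lem:lazy}, every centered maximizer has the law of $R^*$.

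Let $\theta'$ be another solution of \eqref{eq:stat}, with associated $\beta'$. It yields the same law, hence the same quantile function. Put $t=\theta/(1-\theta)$ and $t'=\theta'/(1-\theta')$. Subtracting the left endpoint, we find $\log(1+tx)/\beta=\log(1+t'x)/\beta'$ for $x\in[0,n]$. The first two derivatives at $x=0$ give $t=t'$, so $\theta=\theta'$.

\smallskip
\noindent\underline{For $c\ge c_n^*$.}
Let $R^*=(w-1)/\sqrt v$, so that $\G_n(R^*)=\sqrt v$. Its density is proportional to $(x-a)^{-(n-2)/(n-1)}$ on a bounded interval with left endpoint $a=-1/\sqrt v$, and is log-convex. Its first three cumulants are $0$, $1$ and $3c_n^*$. These are also the first three derivatives of $\psi_{c_n^*}$ at $0$. So $\psi_{c_n^*}-\psi_{R^*}$ has a zero of multiplicity at least four at $0$. The endpoint condition $2c_n^*\le\sqrt v$ reads
\[
4(n-2)(2n-1)\le3(3n-2)(n-1),
\]
and it holds because the difference of the two sides is $n^2+5n-2$. By Lemma \ref{lem:zeros}, $R^*\in\SGa(1,c_n^*)\subset\SGa(1,c)$. Hence
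\[
\sqrt v\le\M_n(c)\le\inf B\le B(0+)=\sqrt v.
\]
Finally, the quantile function $Q$ of a centered maximizer satisfies $\E[(w-1)Q(U)]=\sqrt v$ and $\E Q(U)^2\le1$. Equality in the Cauchy--Schwarz inequality forces $Q(U)=R^*$, as in \citet{gumbel1954} and \citet{hartley1954}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:policy}]
Apply Theorem \ref{thm:main} to $r/\sigma$ at each prompt and integrate. This gives the bound and its equality case. In the equality case, the distribution function $F_x$ of the reward is continuous. The lazy policy then has density $1-\theta^*+\theta^*nF_x(r)^{n-1}$ with respect to $\pref(\cdot|x)$. By the formula for $R^*$, with $U=F_x(r)$, this density is proportional to $e^{\beta^*r/\sigma}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:asym}]
By Theorem \ref{thm:main}, $\frac12\M_n(0)^2=\min_\theta K_n(\theta)/\theta^2$ for $n\ge3$. With $\varepsilon=1-\theta$,
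\[
K_n(\theta)=\theta\kappa_n+\theta\log\theta+\varepsilon\log\varepsilon+\eta,\qquad
\eta=\E\Big[\varepsilon\log\Big(1+\frac{\theta w}\varepsilon\Big)+\theta w\log\Big(1+\frac\varepsilon{\theta w}\Big)\Big].
\]
Let $\delta=1/\log n$. Apply $\log(1+x)\le x^p/p$ with $p=\delta$ to the first term of $\eta$, and with $p=1-\delta$ to the second. Since $\E w^\delta\le n^{\delta-1}/\delta$,
\[
0\le\eta\le\frac{(\varepsilon/n)^{1-\delta}}{\delta^2(1-\delta)}=O\Big(\frac{\log^2n}{n^2}\Big)
\]
uniformly for $0<\varepsilon\le10/n$. On this range it follows that
\begin{equation}\label{eq:expand}
\frac{K_n(\theta)}{\theta^2}=\kappa_n+\varepsilon(\kappa_n-1+\log\varepsilon)+O\Big(\frac{\log^2n}{n^2}\Big).
\end{equation}

At $\varepsilon=10/n$ we have $K_n=\log n-1+o(1)$, while $\bar K_n\le-\log\varepsilon=\log n-\log10$. By \eqref{eq:Bprime}, $B'$ is negative there for large $n$. As $B'>0$ near $\theta=1$, the unique stationary point satisfies $1-\theta^*<10/n$. We may therefore minimize \eqref{eq:expand} over this range. Its main term is smallest at $\varepsilon=e^{-\kappa_n}\le e/n$, where it equals $\kappa_n-e^{-\kappa_n}=\kappa_n-e/n+O(n^{-2})$.
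\end{proof}

\section{Proofs for Several Reference Policies}

\begin{proof}[Proof of Theorem \ref{thm:ind}]
We prove that for $0<\lambda<1/c$,
\begin{equation}\label{eq:indgoal}
\lambda\,\E\max_iR_i\le\tau_n+\max_i\psi_{R_i}(\lambda).
\end{equation}
The first claim then follows from \eqref{eq:phi}. Both sides of \eqref{eq:indgoal} are continuous under the addition of independent centered Gaussian noises of vanishing variance. We may thus assume that each $R_i$ has a positive continuous density.

Let $F_i$ be the distribution function of $R_i$, let $F=\prod_iF_i$, and let $I$ be the index of the maximum. Put
\[
p_i=\PP(I=i),\qquad A_i(x)=\PP(I=i,\ R_i\le x).
\]
Then $dA_i=(F/F_i)\,dF_i$ and $\sum_iA_i=F$. Let $k_i$ be the $\KL$ divergence of the law of $R_i$ given $I=i$ from the law of $R_i$. The Gibbs variational inequality gives $\lambda\E[R_i\mid I=i]\le k_i+\psi_{R_i}(\lambda)$. It remains to show that $\sum_ip_ik_i\le\tau_n$.

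Since $\int\log F\,dF=-1$,
\begin{equation}\label{eq:sumk}
\sum_ip_ik_i=\sum_i\int\log\frac F{p_iF_i}\,dA_i=-\sum_ip_i\log p_i-1+\sum_i\int(-\log F_i)\,dA_i .
\end{equation}
We have $-\log F_i(x)=\int_x^\infty dA_i/F$. Put $a_i(t)=A_i(F^{-1}(t))$, so that $0\le a_i(t)\le p_i$ and $\sum_ia_i(t)=t$. Fubini's theorem and integration by parts give
\begin{equation}\label{eq:parts}
\int(-\log F_i)\,dA_i=\int_0^1\frac{a_i\,da_i}t=\frac{p_i^2}2+\frac12\int_0^1\frac{a_i(t)^2}{t^2}\,dt .
\end{equation}

Relabel so that $p_1\ge\dots\ge p_n$. Let $P_i=p_1+\dots+p_i$, $P_0=0$, and $a_i^*(t)=\min\{p_i,(t-P_{i-1})_+\}$. The $j$ largest of the $a_i(t)$ sum to at most $\min\{t,P_j\}=\sum_{i\le j}a_i^*(t)$. So $(a_i^*(t))_i$ majorizes $(a_i(t))_i$, and $\sum_ia_i(t)^2\le\sum_ia_i^*(t)^2$. The second equality in \eqref{eq:parts} also holds for $a_i^*$. Hence
\[
\sum_i\int(-\log F_i)\,dA_i\le\sum_i\int_{P_{i-1}}^{P_i}\frac{t-P_{i-1}}t\,dt
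=1-\sum_{i\ge2}P_{i-1}\log\frac{P_i}{P_{i-1}}=1+\sum_ip_i\log P_i,
\]
where the last step is summation by parts. By \eqref{eq:sumk},
\[
\sum_ip_ik_i\le\sum_ip_i\log\frac{P_i}{p_i}.
\]
We show by induction that the right side is at most $\tau_n$ for every positive probability vector. It is zero for $n=1$. For $n\ge2$, its first $n-1$ terms are homogeneous of degree one in $(p_1,\dots,p_{n-1})$. It is therefore at most
\[
(1-p_n)\tau_{n-1}-p_n\log p_n\le\tau_{n-1}+e^{-1-\tau_{n-1}}=\tau_n .
\]

For the second claim, let $y_n=e^{1+\tau_n}$. Then $y_1=e$ and $y_{n+1}=y_ne^{1/y_n}$, so $y_n+1\le y_{n+1}\le y_n+1+1/y_n$. The lower bound gives $y_n\ge n+1$. The upper bound then gives
\[
y_n\le e+n-1+\sum_{k=2}^n\frac1k\le n+2+\log n.\qedhere
\]
\end{proof}

\section{Proofs for a Fixed Reward}

\begin{proof}[Proof of Lemma \ref{lem:carleman}]
Let $Q$ be the quantile function of $R-\E R$, and let $U^{(n)}$ be the maximum of $n$ independent uniforms. The variable $-\log(1-U^{(n)})$ is a maximum of $n$ standard exponentials, so its mean is $H_n$. By Jensen's inequality,
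\[
e^{\lambda\G_n(R)-H_n}=\exp\E\big[\lambda Q(U^{(n)})+\log(1-U^{(n)})\big]\le\int_0^1e^{\lambda Q(u)}(1-u)\,nu^{n-1}\,du .
\]
Divide by $n$ and use $\sum_{n\ge1}(1-u)u^{n-1}=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
\underline{Item (1).}
Multiplying the inequality of Lemma \ref{lem:carleman} by $e^{-\lambda^2/2}$ gives
\[
\sum_{n\le N}\frac1n\,e^{\D_n-H_n}\,e^{-(\lambda-\G_n)^2/2}\le1\qquad\text{for all }\lambda\in\mathbb R.
\]
For $n\le N$ we have $0\le\G_n\le\sqrt{2\log N}$. Integrate over $\lambda\in[-A,\sqrt{2\log N}+A]$, with $A=(\log N)^{1/4}$. We obtain
\[
\big(\sqrt{2\pi}-o(1)\big)\sum_{n\le N}\frac1n\,e^{\D_n-H_n}\le\sqrt{2\log N}+2A .
\]
Now $e^{-H_n}=e^{-\gamma}/n+O(n^{-2})$ and $e^{\D_n}\le n$. Replacing $e^{-H_n}$ by $e^{-\gamma}/n$ therefore changes the sum by $O(1)$, and \eqref{eq:sum} follows.

By \eqref{eq:gauss}, the terms of the Gaussian sum are asymptotic to $e^\gamma/(n\sqrt{4\pi\log n})$. Summing them gives equality in \eqref{eq:sum}. If $\D_n(R)\ge\D_n(Z)+\eta$ for some $\eta>0$ and all large $n$, then \eqref{eq:sum} would fail by a factor $e^\eta$. Finally, \eqref{eq:sum} shows that the sum of $1/n$ over the $n\le N$ with $\D_n\ge\log n-C$ is $O(e^C\sqrt{\log N})=o(\log N)$.

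\smallskip
\noindent\underline{Item (2).}
We place small uniform blocks at widely separated locations. For $b\ge3$, put $q_b=e^{-1-b^2/2}$. Let $\nu_b$ be the image of the measure $q_b\,ds$ on $[0,b]$ under $s\mapsto b+(1-s)/b$. It has mass $bq_b$ and is supported in $[b-1,b+1]$. For $\lambda>0$, define
\[
h_b(\lambda)=\frac{\int(2\cosh\lambda x-2)\,d\nu_b(x)}{e^{\lambda^2/2}-1}.
\]
For $\lambda\le1$, the bound $2\cosh\lambda x-2\le\lambda^2e^x$ gives $h_b(\lambda)\le2bq_be^{b+1}$. For $\lambda\ge1$ and $t=\lambda/b$, the bound $2\cosh\lambda x-2\le e^{\lambda x}$ gives
\[
h_b(\lambda)\le\frac{\exp\big(t-1-\log t-\frac12b^2(t-1)^2\big)}{1-e^{-\lambda^2/2}}.
\]
Note that $t-1-\log t\le(t-1)^2$ for $t\ge1/2$. As $b\to\infty$, these bounds show that $\sup h_b\le1+o(1)$, and that $h_b\to0$ uniformly outside $[b/2,2b]$. For fixed $b$, they show that $h_b(\lambda)\to0$ as $\lambda\to\infty$.

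We can therefore choose $b_2<b_3<\cdots$ inductively so that the intervals $I_j=[b_j/2,2b_j]$ are disjoint, $b_jq_{b_j}\le2^{-j}$, and
\[
h_{b_j}\le1+2^{-j}\ \text{ on }I_j,\qquad h_{b_j}\le2^{-j}\ \text{ outside }I_j,\qquad \sum_{i<j}h_{b_i}\le2^{-j}\ \text{ on }I_j .
\]
With $\omega_j=1-3\cdot2^{-j}$, we then have $\sum_{j\ge2}\omega_jh_{b_j}\le1$ on $(0,\infty)$. Let the law of $R$ consist of $\sum_j\omega_j\nu_{b_j}$, its reflection about $0$, and the remaining mass at $0$. For $\lambda>0$,
\[
\E e^{\pm\lambda R}-1=(e^{\lambda^2/2}-1)\sum_j\omega_jh_{b_j}(\lambda)\le e^{\lambda^2/2}-1,
\]
so $R\in\SG(1)$.

Take $b=b_j$ and $n=\lceil1/(\omega_jq_b)\rceil$, so that $\kappa_n=b^2/2+o(1)$ as $j\to\infty$. Let $R^{(n)}$ be the maximum of $n$ independent copies of $R$. For $0\le s\le b$,
\[
\PP\big(R^{(n)}<b+(1-s)/b\big)\le(1-\omega_jq_bs)^n\le e^{-s}.
\]
It follows that
\[
\E\big(R^{(n)}\big)_+\ge b+\frac1b-\int_0^{b+1/b}\PP\big(R^{(n)}<x\big)\,dx\ge b-be^{-b}.
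\]
By symmetry, $\E(R^{(n)})_-\le\E|R|\;\PP(R<0)^{n-1}\le2^{1-n}$. Hence $\D_n(R)\ge b^2/2-o(1)=\kappa_n-o(1)$ along this sequence. The reverse inequality $\D_n(R)\le\kappa_n$ holds for every $n\ge2$ by Lemma \ref{lem:lazy}.
\end{proof}

\end{document}
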